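# The Complexity of Near-Universal Policies in History-Dependent SA-MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a state-adversarial Markov decision process (SA-MDP), an adversary who sees the true state chooses what the agent observes. Kaplowitz et al. (2026) showed that a history-dependent policy optimal for every initial distribution need not exist. We determine how closely an algorithm can approach such a universal policy. Let $\rho$ be the least worst-case regret over initial distributions, and let the effective horizon $H=1/(1-\gamma)$ be given in unary. For finite SA-MDPs, the gap problem of approximating $\rho$ within a factor $H^c$ is undecidable for $c=0$, PSPACE-complete for $0<c<1$, NP-complete for $1\le c<2$, and polynomial for $c\ge2$. A Markovian policy with regret at most $H\rho$ always exists, and linear programming finds one with regret at most $H^2\rho$. Yet unless NP = RP, no polynomial-time agent guarantees a loss of at most $H^c\rho$ for a fixed $c<2$, even when told the initial distribution. We also determine, up to constants, the worst-case tradeoff between regret and bits of memory.

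## 1 Introduction

A defense against observation attacks is most useful if it works wherever the system starts. Kaplowitz et al. (2026) give a three-state SA-MDP in which no history-dependent policy is optimal from every state. They therefore fix an initial distribution and compute an $\epsilon$-Nash equilibrium for it. This leaves open whether their algorithm has an efficient counterpart that needs no initial distribution and loses little more than it must.

We measure the unavoidable loss by the *universal regret* $\rho$, the smallest number such that a single policy is $\rho$-optimal for every initial distribution. Their example shows that $\rho$ can be positive. We find that the difficulty of approaching $\rho$ changes at the effective horizon $H$, and again at its square.

| Approximation factor for $\rho$ ($H$ in unary) | Complexity of the gap problem |
|---|---|
| $1$ | undecidable |
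| $H^c$, $0<c<1$ | PSPACE-complete |
| $H^c$, $1\le c<2$ | NP-complete |
| $H^c$, $c\ge 2$ | polynomial time |

Our main construction gives the third row. In that range a good enough *Markovian* policy always exists, but finding any good enough policy is hard. The hardness persists for a given initial distribution, so it also limits every replacement for the algorithm of Kaplowitz et al.

### 1.1 Related Work

Zhang et al. (2020) introduced SA-MDPs and showed that a Markovian policy optimal from all states need not exist. Kaplowitz et al. (2026) extended this to history-dependent policies and reduced SA-MDPs to the one-sided games of Horák et al. (2023). Li et al. (2024) give a consistency assumption under which an optimal robust policy does exist.

Optimal planning in POMDPs is PSPACE-complete over finite horizons (Papadimitriou and Tsitsiklis, 1987), undecidable over infinite ones (Madani et al., 2003), and hard to approximate (Lusena et al., 2001). McMahan et al. (2024) deduce NP-hardness of near-optimal defense against observation attacks. Closest to our objective are multi-environment POMDPs, in which the start is adversarial and the finite-horizon problem is PSPACE-complete (Brice et al., 2026; see also Bovy et al., 2026). Engelen et al. (2026) prove hardness of minimax regret in robust MDPs. To our knowledge, no earlier work gives the thresholds $H$ and $H^2$. Rescaling a known hard instance does not give them, because it rescales $\rho$ too.

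We borrow several tools. The restart argument adapts Blackwell's (1965) passage from $\epsilon$-optimal to stationary policies. Our algorithm is a minimax form of QMDP (Littman et al., 1995). Testing a quantified formula on a hidden random clause is due to Papadimitriou and Tsitsiklis. The memory bound uses the index problem of one-way communication (Kremer et al., 1999). The new ingredient is a pair of coupled tests, one with small stakes and one with large stakes, each of which contributes a factor of nearly $H$.

### 1.2 Background and Notation

An SA-MDP is a tuple $M=(S,A,R,p,\gamma,B)$ with $S$ and $A$ finite, $\gamma\in(0,1)$, and $\emptyset\ne B(s)\subseteq S$. At stage $t$, the adversary knows $s^t$ and the whole past, and reports some $o^t\in B(s^t)$. The agent knows only the reports and its own actions. It chooses $a^t$ and receives the unobserved reward $R(s^t,a^t)$, and then $s^{t+1}\sim p(\cdot\mid s^t,a^t)$. A *cost* is a negative reward. We put $H=1/(1-\gamma)$.

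Both players may randomize and use their histories. Let $V(s;\pi,\nu)$ be the expected discounted return of agent policy $\pi$ against adversary $\nu$ from state $s$. Define

$$\alpha^\pi(s)=\inf_\nu V(s;\pi,\nu),\qquad V^*(b)=\max_\pi\, b\cdot\alpha^\pi,\qquad u(s)=V^*(\delta_s).$$

Thus $V^*(b)$ is the value of the game with initial distribution $b$. Vector inequalities are coordinatewise.

**Definition 1.1 (Universal regret).** Set

$$\operatorname{reg}(\pi)=\max_{b\in\Delta(S)}\,[V^*(b)-b\cdot\alpha^\pi]=\max_s\,[u(s)-\alpha^\pi(s)],\qquad \rho=\min_\pi \operatorname{reg}(\pi).$$

The two maxima agree because $V^*(b)\le b\cdot u$. A policy is state-robust optimal in the sense of Kaplowitz et al. exactly when its regret is zero. Appendix A.1 shows that the extrema are attained and that

$$\rho=\max_{b\in\Delta(S)}\,[b\cdot u-V^*(b)].\tag{1}$$

So $\rho$ is also the most that the agent can gain from being told the initial state.

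We specify $B$ in our constructions through *labels*. Each state has a label and a set of permitted labels containing its own. The set $B(s)$ consists of all states whose label is permitted at $s$, so $s\in B(s)$. Unless stated otherwise, only a state's own label is permitted. An adversary *shows* a label by reporting a fixed representative state with that label.

## 2 Theoretical results

Section 2.1 compares a policy of small regret with periodic policies and with the unattacked MDP. Section 2.2 gives the tradeoff between regret and memory. Section 2.3 states the complexity classification and builds the hard instances, and Section 2.4 gives the algorithm that matches them. Deferred proofs are in Appendix A.

### 2.1 Restarting a Near-Universal Policy

Fix $L\ge1$ and let $\beta=\gamma^L$. For an agent policy $\sigma$ for $L$ stages and a vector $w\in\mathbb R^S$, define

$$(T_\sigma w)(s)=\min_\nu\ \mathbb E_{s,\sigma,\nu}\Big[\sum_{t<L}\gamma^tR(s^t,a^t)+\beta w(s^L)\Big],\qquad (Tw)(s)=\max_\sigma\,(T_\sigma w)(s).$$

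These operators are monotone $\beta$-contractions. Call their fixed points $w_\sigma$ and $\bar w$. Let $\sigma^\infty$ be the policy that forgets its history and restarts $\sigma$ every $L$ stages.

**Lemma 2.1.** *We have $u\le\bar w$, and $\alpha^{\sigma^\infty}\ge w_\sigma$ for every $\sigma$. If $\pi$ has regret at most $\epsilon$, $\alpha=\alpha^\pi$, and $\sigma$ consists of the first $L$ stages of $\pi$, then*

$$\alpha\le T_\sigma u,\qquad T\alpha\le\alpha+\epsilon,\qquad \alpha\le T_\sigma\alpha+\beta\epsilon,\tag{2}$$

$$\bar w\le\alpha+\frac{\epsilon}{1-\beta},\qquad \operatorname{reg}(\sigma^\infty)\le\frac{\epsilon}{1-\beta}.\tag{3}$$

For $L=1$, the operator $T$ is the Bellman operator of the unattacked MDP, so $\bar w$ is its optimal value $V^\circ$. Hence some Markovian policy has regret at most $H\rho$.

### 2.2 How Much History Matters

Longer restart periods reduce the factor $H$ at an exponential cost in memory, and this cost is unavoidable. A *controller* has a finite set of memory states. It draws its action and next memory state from a distribution that depends on its current memory state and report.

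**Theorem 2.2.** *Let $L$ be an integer with $1\le L\le H/2$.*

1. *Every SA-MDP has a controller with at most $(|S||A|)^L$ memory states and regret at most $(2H/L)\rho$.*
2. *For every integer $q\ge\max(16,L)$, there is an SA-MDP with $|S||A|\le q^6$ and $\rho>0$ in which every controller with at most $q^{L/4}$ memory states has regret at least $(H/(8L))\rho$.*

In the worst case, regret $\Theta(H/L)\rho$ therefore takes $\Theta(L\log(|S||A|))$ bits of memory.

### 2.3 Complexity of Near-Universal Policies

In the computational problems, $M$ is given by rational tables and $H\ge2$ is an integer written in unary. For a fixed rational $c\ge0$, the promise problem $\mathrm{Gap}_c$ takes $M$ and a rational $\epsilon>0$. It asks us to accept if $\rho\le\epsilon$ and reject if $\rho>H^c\epsilon$.

**Theorem 2.3.** *The problem $\mathrm{Gap}_c$ is undecidable for $c=0$, PSPACE-complete for $0<c<1$, NP-complete for $1\le c<2$, and solvable in polynomial time for $c\ge2$. The PSPACE-hardness and NP-hardness hold with four actions.*

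The NP-hard instances also rule out efficient play. A *polynomial-time agent* is a randomized algorithm that receives the reports online and produces its stage-$t$ action in time polynomial in $t$ and the input length.

**Theorem 2.4.** *Fix $c<2$. Suppose that a polynomial-time agent, given $M$, an initial distribution $b$ and a positive rational $\epsilon\ge\rho$, always plays a policy $\pi$ with $b\cdot\alpha^\pi\ge V^*(b)-2H^c\epsilon$. Then NP = RP.*

The agent's policy in any $H^c\epsilon$-Nash equilibrium satisfies this inequality. We define the hard instances here and complete their analysis in Appendices A.3–A.5.

#### Defining the Audit

Let $\Phi=Q_1v_1\cdots Q_nv_n\,\psi$ be a quantified Boolean formula, where $\psi$ is a CNF with $m\ge2$ clauses. The *audit* of $\Phi$ is an SA-MDP with action set $\mathbb Z_4$. It repeats a *round* of phases $0,1,\dots,n+1$, each lasting one stage.

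**States.** Phase $0$ has a single state $s_0$. A state in phase $i\ge1$ is $(i,C,f,r)$, where $C$ is a clause, $f\in\{0,1\}$ is a flag, and $r\in\mathbb Z_4$ is a password.

**Transitions.** On leaving phase $0$, the clause $C$ is drawn uniformly and $f=0$. A fresh uniform password is drawn at every stage. In phase $i\in\{1,\dots,n\}$, action $a$ sets $v_i=a \bmod 2$, and $f$ becomes $1$ if this satisfies $C$.

**Observations.** If $Q_i=\forall$, the label is $(i,r)$ and the permitted labels are $(i,r)$ and $(i,r+1)$. In every other phase, the label is the phase number.

**Costs.** In a universal phase, an action outside $\{r,r+1\}$ costs $1$. In phase $n+1$, the agent pays $1$ if $f=0$.

The agent *obeys* if it plays $o$ when shown $(i,o)$. The adversary can show either parity, so it controls the universal variables of an obedient agent.

A round is *full* if it is played from phase $0$. Only the first round can fail to be full. The *auditor* is the following adversary. In a universal phase of a full round, it shows a parity that makes the remaining formula false, if there is one. In all other universal phases it shows parity $0$, and elsewhere it shows the only permitted label. The agent's *view* is the entire sequence of reports and actions.

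**Lemma 2.5.**

1. *An obedient agent pays at most $1$ per round. It pays nothing in a full round in which it also follows a winning strategy for the existential player.*
2. *Fix an initial state and any policy playing against the auditor, and condition on the view. Consider a full round in which the values given to some prefix of the variables, possibly empty, make the remaining formula false. Its expected undiscounted cost is at least $1/m$.*

#### Adding Large Stakes

Let $\varphi$ be a CNF in variables $x_1,\dots,x_k$ with $d$ clauses, each having three distinct literals. Encode a circuit for

$$\varphi(x)\wedge\neg\big(\varphi(y)\wedge y<_{\mathrm{lex}}x\big)$$

as a CNF $\psi(x,y,z)$ with gate variables $z$. Then $\forall y\,\exists z\,\psi(x,y,z)$ holds exactly when $x$ is the lexicographically first satisfying assignment of $\varphi$. We take the audit of $\exists x\,\forall y\,\exists z\,\psi$ and make two additions.

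**Clause phases.** Append $d$ phases to each round, labeled by their phase numbers. In the $j$th of these, the action selects a literal of the $j$th clause of $\varphi$, through a fixed surjection from $\mathbb Z_4$. A round now has $\tau=n+2+d$ stages. The agent *asserts* a literal when it selects it in a clause phase or makes it true in one of phases $1,\dots,k$.

**The hidden literal.** Every state also carries a literal $\lambda\in\{x_1,\neg x_1,\dots,x_k,\neg x_k\}$, which does not affect its label. Asserting $\lambda$ costs

$$K=\frac{H}{m\tau}$$

and replaces $\lambda$ by its negation. Otherwise $\lambda$ persists, also from one round to the next.

An agent that always asserts the same consistent set of literals pays $K$ at most once. If $\varphi$ is unsatisfiable, an agent ignorant of $\lambda$ risks $K$ in every round, while an informed agent never pays it. This produces regret of order $H^2$, up to a polynomial in $|\varphi|$.

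The audit serves the satisfiable case. An informed agent could avoid its single payment of $K$ by changing its assignment. The audit's small costs add up to about $K$ over the horizon and cancel that advantage.

**Lemma 2.6.** *Let $P=km\tau^2$, and let $H$ be a multiple of $2\tau$. If $\varphi$ is satisfiable, then $\rho\le2$. Otherwise $\rho\ge H^2/(4P)-H$.*

### 2.4 Algorithm

First solve the unattacked MDP, obtaining $V^\circ$ and the action values $Q^\circ$. Then, for each possible report $o$, solve the matrix game

$$g_o=\min_{\omega\in\Delta(A)}\ \max_{s:\,o\in B(s)}\Big[V^\circ(s)-\sum_a\omega(a)Q^\circ(s,a)\Big].$$

Let $g=\max_o g_o$, and let $\mu$ be the Markovian policy that plays a minimizer for $g_o$ on report $o$. Every step is a linear program of polynomial size.

**Theorem 2.7.** *We have $g/H\le\rho\le\operatorname{reg}(\mu)\le Hg\le H^2\rho$. Moreover, $(\mu,\nu)$ is an $H^2\rho$-Nash equilibrium for every adversary $\nu$ and every initial distribution.*

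*Proof.* Use Lemma 2.1 with $L=1$. By construction $T_\mu V^\circ\ge V^\circ-g$. Iterating gives $\alpha^\mu\ge V^\circ-Hg\ge u-Hg$.

Now let $\pi$ have regret $\rho$ and first stage $\sigma$. Then

$$T_\sigma V^\circ\ge T_\sigma u\ge\alpha^\pi\ge V^\circ-H\rho.$$

Thus $\sigma(\cdot\mid o)$ witnesses $g_o\le H\rho$ for each $o$, which completes the chain of inequalities.

Finally, no profile pays more than $b\cdot V^\circ$, and $\mu$ guarantees $b\cdot V^\circ-H^2\rho$. Neither player can therefore gain more than $H^2\rho$ by deviating. ∎

By Theorem 2.4, the exponent $2$ is optimal unless NP = RP.

## 3 Examples

Two small SA-MDPs with actions $\{0,1\}$ exhibit the factors $H$ and $H^2$.

### 3.1 Example Where Markovian Policies Lose a Factor $H$

The states are pairs $(x,y)\in\{0,1\}^2$ with label $x$. An action other than $y$ costs $2$. The next state is $(x',x)$ for a fresh uniform bit $x'$.

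An agent that remembers one label never errs after the first stage. Hence $u=0$, and guessing uniformly at the first stage attains $\rho=1$. From the uniform initial distribution, a Markovian agent pays $1$ per stage in expectation, so its regret is at least $H$. The bound $H\rho$ of Section 2.1 is therefore exact.

### 3.2 Example Where the Algorithm Loses Nearly $H^2$

There are five states, one of which is a cost-free sink. States $n_0,n_1$ share a label. At $n_i$, an action other than $i$ costs $2$, and the next state is uniform on $\{n_0,n_1\}$. States $e_1,e_2$ share another label and behave as follows, for a parameter $D>0$.

| State | Action $0$ | Action $1$ |
|---|---|---|
| $e_1$ | cost $0$, go to a uniform $n_i$ | cost $\gamma H$, go to the sink |
| $e_2$ | cost $D$, stay | cost $0$, stay |

Here $u(n_i)=u(e_1)=-\gamma H$ and $u(e_2)=0$. Action $1$ is optimal at both $e_i$. An uninformed agent gets $-H$ at the $n_i$, so $\rho=H-\gamma H=1$.

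However, $V^\circ=0$, so $\mu$ plays action $0$ at the $e_i$ with probability $\gamma H/(D+\gamma H)$. Its regret at $e_2$ is $\gamma H^2D/(D+\gamma H)$, which tends to $H(H-1)$ as $D\to\infty$.

### 3.3 Limitations

Our results are worst-case statements about explicit finite models with unobserved rewards, and they classify only the agent's regret. In the NP-hard and PSPACE-hard instances, $H$ grows polynomially with the formula, so these reductions say nothing about a fixed discount factor. We do not classify factors of the form $H^{1-o(1)}$ or $H^{2-o(1)}$, and the constants in Theorem 2.2 are not optimized.

## 4 Conclusions

When no universal policy exists, a Markovian policy still comes within a factor $H$ of the best possible regret. Improving that factor to order $H/L$ can require exponentially many memory states in $L$. Efficient computation stops earlier: it achieves $H^2$, and no smaller power of $H$ unless NP = RP. Supplying the initial distribution does not lower this exponent.

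## Impact Statement

This work is theoretical. It gives an efficiently computable defense with a provable guarantee and identifies guarantees that efficient defenses should not be expected to meet. The constructions are not attacks on deployed systems.

## A Proofs

Write $R_{\max}=\max_{s,a}|R(s,a)|$. We repeatedly use $\gamma^t\ge1-t/H$.

### A.1 Equation (1) and Lemma 2.1

The function $\pi\mapsto\alpha^\pi(s)$ is a uniform limit of finite-horizon guarantees. Each of these is a minimum of finitely many polynomials in the probabilities of $\pi$. The function is therefore continuous on the compact product space of policies, and the extrema in Section 1.2 are attained.

A private lottery between two policies is equivalent to a behavioral policy, by Kuhn's theorem. Hence $W=\{w: w\le\alpha^\pi\text{ for some }\pi\}$ is convex. The minimax theorem gives

$$\rho=\inf_{w\in W}\max_b\, b\cdot(u-w)=\max_b\inf_{w\in W} b\cdot(u-w),$$

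which is (1).

For the lemma, each $G\in\{T,T_\sigma\}$ is monotone and satisfies $G(w+\eta)=Gw+\beta\eta$ for real $\eta$. Iteration shows that

$$Gw\le w+\eta\quad\Longrightarrow\quad \text{the fixed point of }G\text{ is at most } w+\frac{\eta}{1-\beta},\tag{4}$$

and likewise with both inequalities reversed.

Let $\sigma$ be the first $L$ stages of any policy $\pi$. After these stages, the adversary knows the agent's history and hence its continuation policy. It can hold that policy to $u(s^L)$. Thus $\alpha^\pi\le T_\sigma u$. Maximizing over $\pi$ gives $u\le Tu$, so $u\le\bar w$.

For any $\sigma$ and $\pi$, playing $\sigma$ and then starting $\pi$ afresh guarantees $T_\sigma\alpha^\pi$. Thus $T\alpha^\pi\le u$. Taking $\pi=\sigma^\infty$ gives $\alpha^{\sigma^\infty}\ge T_\sigma\alpha^{\sigma^\infty}$, so $\alpha^{\sigma^\infty}\ge w_\sigma$.

If $\pi$ has regret at most $\epsilon$, then $u\le\alpha+\epsilon$, and (2) follows. Applying (4) to $T\alpha\le\alpha+\epsilon$ and to $T_\sigma u\ge\alpha\ge u-\epsilon$ gives (3). ∎

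### A.2 Theorem 2.2

**Upper bound.** The policy $\sigma^\infty$ of Lemma 2.1 stores fewer than $L$ report–action pairs, so $(|S||A|)^L$ memory states suffice. Also $1-\gamma^L=H^{-1}\sum_{t<L}\gamma^t\ge L/(2H)$. Apply (3).

**Lower bound.** Write $[q]=\{1,\dots,q\}$. Let $A=[q]$, and take states $(i,j,x,y)\in[L+1]\times[L]\times[q]^2$.

- For $i\le L$, the label is $(i,x)$ and there is no cost. The next state is $(i+1,j,x',y')$ with $x'$ uniform. Here $y'=x$ if $i=j$, and $y'=y$ otherwise.
- For $i=L+1$, the label is $(L+1,j)$ and an action other than $y$ costs $1$. The next state is $(1,j',x',1)$ with $j',x'$ independent and uniform. Call this distribution $b$.

The agent thus sees $L$ symbols and is then asked for one of them. We have $|S||A|=L(L+1)q^3\le q^6$.

An agent with full memory can err only in the first round, so $\rho\le1$. It never errs from $b$, so $V^*(b)=0$. Two states with $i=L+1$ that differ only in $y$ both have $u=0$, but no action is free at both. Hence $\rho>0$.

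Start from $b$ and let the adversary show each state's label. In any round, let $X_1,\dots,X_L$ be the symbols and let $Z$ be the controller's memory on entering phase $L+1$. The index $j$ is independent of $(X_1,\dots,X_L,Z)$. Writing $\operatorname{Ent}$ for entropy in bits,

$$\sum_i \operatorname{Ent}(X_i\mid Z)\ge L\log_2 q-\operatorname{Ent}(Z)\ge\tfrac34L\log_2q.$$

By Fano's inequality, the error probability $p_i$ given $j=i$ satisfies $1+p_i\log_2q\ge\operatorname{Ent}(X_i\mid Z)$. The average error probability is therefore at least $3/4-1/\log_2q\ge1/2$. Summing over rounds, the regret is at least

$$\frac{\gamma^L}{2(1-\gamma^{L+1})}\ge\frac{H}{4(L+1)}\ge\frac H{8L}\,\rho.\qquad∎$$

### A.3 Lemma 2.5

An obedient action lies in $\{r,r+1\}$, so an obedient agent can pay only in phase $n+1$. If it follows a winning strategy, the final assignment satisfies every clause, whatever parities were shown. This proves part 1.

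For part 2, consider a universal phase of a full round. The auditor's parity is determined by earlier actions. We may therefore generate the uniform password as follows: draw $o$ uniformly from the two residues of that parity, draw an independent fair bit $e$, and set $r=o-e$. The bits $e$ and the clauses $C$ of full rounds influence no report and no action. They are therefore independent of the view.

Suppose the agent plays $a\ne o$ in some universal phase of the round. Then $a$ belongs to at most one of $\{o-1,o\}$ and $\{o,o+1\}$, so it costs at least $1/2\ge1/m$ in conditional expectation.

Otherwise the agent obeys throughout. Once the remaining formula is false, it stays false under every existential choice and under the auditor's universal choices. The final assignment then violates some clause, and that clause is $C$ with probability $1/m$. ∎

The auditor ignores $\lambda$. The same proof therefore applies to the audit costs after the clause phases and the hidden literal are added.

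### A.4 Lemma 2.6

**Satisfiable case.** Let $x^*$ be the lexicographically first satisfying assignment. Let $\pi^*$ obey and assert only literals true under $x^*$. In full rounds, let it follow a winning strategy that begins with $x^*$.

Its total audit cost is at most $1$. It pays $K$ only while $\lambda$ is true under $x^*$, and that payment makes $\lambda$ false for good. Hence

$$\alpha^{\pi^*}(s)\ge-1-K\cdot\mathbf 1[\text{the literal of }s\text{ is true under }x^*].\tag{5}$$

Since $u\le0$, the regret is at most $1$ at states whose literal is false under $x^*$.

Now fix a state $s$ whose literal $\lambda$ is true under $x^*$. We claim that $u(s)\le-K+1$. Let any policy play against the auditor from $s$, and condition on the view. The view determines the first stage $F$ at which $\lambda$ is asserted. It also determines the number $J$ of full rounds that end before $F$. Both may be infinite.

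In each of these $J$ rounds the agent chose $x\ne x^*$, since choosing $x^*$ asserts $\lambda$. By Lemma 2.5, each has conditional expected cost at least $1/m$. Number the full rounds from $0$. Round $j$ ends before stage $(j+2)\tau$, and $F<(J+2)\tau$ when $F$ is finite. With $\beta=\gamma^\tau$, the conditional expected discounted cost is at least

$$\gamma^{2\tau}\Big[\beta^JK+\frac{1-\beta^J}{m(1-\beta)}\Big].$$

Since $1-\beta\le\tau/H$, we have $1/(m(1-\beta))\ge K$. The cost is therefore at least

$$\gamma^{2\tau}K\ge K-\frac{2\tau K}H=K-\frac2m\ge K-1.$$

This proves the claim. Together with (5), it gives $\rho\le2$.

**A bound for every policy.** Let $b$ be uniform on the $k$ phase-$0$ states with $\lambda\in\{x_1,\dots,x_k\}$. Let $\nu_0$ be the adversary that always shows the state's own label. Call a round *successful* if the literals selected in its clause phases contain no complementary pair. Those literals then extend to a satisfying assignment of $\varphi$. For a policy $\pi$ playing against $\nu_0$ from $b$, let $\theta(\pi)$ be the probability that none of the first $H/(2\tau)$ rounds is successful.

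The variable of $\lambda$ never changes and is independent of the view. In an unsuccessful round, both literals of some variable are asserted. Given the view, this is the variable of $\lambda$ with probability at least $1/k$. In that event $K$ is paid during the round, since otherwise $\lambda$ would stay constant and still be asserted.

All these rounds lie within the first $H/2$ stages, where $\gamma^t\ge1/2$. Whether or not $\varphi$ is satisfiable, we obtain

$$b\cdot\alpha^\pi\le-\theta(\pi)\cdot\frac H{2\tau}\cdot\frac K{2k}=-\theta(\pi)\,\frac{H^2}{4P}.\tag{6}$$

**Unsatisfiable case.** Here $\theta(\pi)=1$ for every $\pi$, so $V^*(b)\le-H^2/(4P)$. An agent that knows $\lambda$ can obey and never assert it, because every clause contains another literal. Hence $u\ge-H$. Equation (1) gives $\rho\ge H^2/(4P)-H$. ∎

### A.5 NP-Hardness and Theorem 2.4

Let $1\le c<2$ and choose $H=(40P)^{\lceil1/(2-c)\rceil}$. This is a multiple of $2\tau$, is polynomial in $|\varphi|$, and satisfies $H^2/(4P)\ge10H^c$. By Lemma 2.6, satisfiable formulas give $\rho\le2$ and unsatisfiable ones give $\rho\ge9H^c$. Taking $\epsilon=2$ reduces 3SAT to $\mathrm{Gap}_c$.

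For Theorem 2.4 we may assume $c\ge1$. Run the given agent on this instance, with $\epsilon=2$ and the distribution $b$ in (6). If $\varphi$ is satisfiable, then $\epsilon\ge\rho$, and (5) gives $V^*(b)\ge-1-K\ge-H$. Hence $b\cdot\alpha^\pi\ge-5H^c$, and (6) gives $\theta(\pi)\le1/2$.

The reports of $\nu_0$ depend only on the phase and on fresh uniform passwords, so they can be sampled efficiently. Simulate $H/2$ stages under a polynomial time limit, and accept if some round is successful. This accepts satisfiable formulas with probability at least $1/2$ and never accepts unsatisfiable ones. Thus NP = RP. ∎

### A.6 PSPACE-Hardness and Undecidability

Both reductions attach a *switch* with a parameter $\Lambda>0$ to an SA-MDP with a designated start. The switch has two states $e_1,e_2$ with a common new label, and a cost-free sink with its own label. One action is called *enter*.

| State | Enter | Any other action |
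|---|---|---|
| $e_1$ | cost $0$, go to the start | cost $\Lambda$, go to the sink |
| $e_2$ | cost $\Lambda$, go to the sink | cost $0$, go to the sink |

Let $v$ be the value at the start. Then $u(e_1)=\max(\gamma v,-\Lambda)$ and $u(e_2)=0$. Suppose $v\ge0$, and let $\pi$ enter with probability $\omega$ when shown the common label at the first stage. Then

$$\operatorname{reg}(\pi)\ge\max\{(1-\omega)(\Lambda+\gamma v),\ \omega\Lambda\}\ge\Lambda/2,\tag{7}$$

and the last inequality is strict if $v>0$.

**PSPACE-hardness for $0<c<1$.** Take the audit of a closed formula $\Phi$, with start $s_0$. Put

$$\tau=n+2,\qquad H=(20m\tau)^{\lceil1/(1-c)\rceil},\qquad \Lambda=\frac H{8m\tau},\qquad\epsilon=1.$$

If $\Phi$ is true, then $v=0$ by Lemma 2.5, and (7) gives $\rho\ge H/(16m\tau)>H^c$.

If $\Phi$ is false, each of the first $H/(2\tau)$ rounds costs at least $1/m$ against the auditor, with discount weight at least $1/2$. Thus $v\le-2\Lambda$ and $\gamma v\le-\Lambda$, so declining to enter is optimal at both $e_1$ and $e_2$.

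From an audit state $s$, let the agent obey until it reaches $s_0$ and then play optimally for $s_0$. This takes a number $t$ of stages determined by the phase, and guarantees $-1+\gamma^tv$. Since rewards are nonpositive, $u(s)\le\gamma^tv$. Hence $\rho\le1$. Deciding whether $\Phi$ is false is PSPACE-complete, so $\mathrm{Gap}_c$ is PSPACE-hard.

**Undecidability for $c=0$.** Given a probabilistic finite automaton with rational probabilities and a rational $\xi\in(0,1)$, it is undecidable whether some word is accepted with probability greater than $\xi$ (Paz, 1971; see Madani et al., 2003).

Give all automaton states one label and set $H=2$. The actions are the letters and *stop*. A letter moves the automaton at no cost. Stop pays $\mathbf 1[\text{accepting}]-\xi$ and leads to the sink. The start is the automaton's initial distribution, whose value is

$$v=\max\Big\{0,\ \sup_{w}\gamma^{|w|}\big(\Pr[w\text{ is accepted}]-\xi\big)\Big\}.$$

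So $v>0$ exactly when such a word exists. Attach the switch with $\Lambda=2$, using stop as the enter action.

If $v>0$, then (7) gives $\rho>1$. If $v=0$, enter with probability $1/2$ at the switch and never stop inside the automaton. This has regret $1$ at each $e_i$. It has regret at most $1$ at automaton states, where $u\le1$. Thus $\rho\le1$ exactly when $v=0$. ∎

### A.7 Upper Bounds in Theorem 2.3

**Polynomial time for $c\ge2$.** Accept when $g\le H\epsilon$. By Theorem 2.7, this holds if $\rho\le\epsilon$, and it implies $\rho\le H^2\epsilon$.

**Membership in NP for $c\ge1$.** Take $L=2$, $\beta=\gamma^2$, and $\epsilon'=\epsilon(1+\gamma)/(1+\gamma^2)>\epsilon$. A certificate is a rational vector $w$ and a rational two-stage policy $\sigma$ with

$$Tw\le w+\epsilon',\qquad w\le T_\sigma w+\beta\epsilon'.$$

Backward induction computes $T_\sigma w$. Each $(Tw)(s)$ is the value of a zero-sum perfect-recall game with a tree of polynomial size, which a linear program of polynomial size computes (von Stengel, 1996). So certificates can be checked in polynomial time.

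Given a certificate, Lemma 2.1 and (4) give $u\le w+\epsilon'/(1-\beta)$ and $\alpha^{\sigma^\infty}\ge w-\beta\epsilon'/(1-\beta)$. Therefore

$$\rho\le\frac{1+\beta}{1-\beta}\,\epsilon'=H\epsilon.$$

Conversely, suppose $\rho\le\epsilon$. Then (2) gives a real solution with $\|w\|_\infty\le HR_{\max}$ and slack at least $\beta(\epsilon'-\epsilon)$. This slack is a positive rational of polynomial bit length. Both inequalities are Lipschitz in $w$ and in the probabilities of $\sigma$, with constants of polynomial bit length. Rounding to polynomially many bits therefore gives a certificate.

**Membership in PSPACE for $c>0$.** It suffices to compute $\rho$ within $(2^c-1)\epsilon/3$. The function $V^*$ is $HR_{\max}$-Lipschitz in $\ell_1$. By (1), we may enumerate distributions $b$ on a grid with polynomially many bits. It remains to approximate $V^*(b)$ to polynomially many bits in polynomial space.

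Let $V_t$ be the $t$-stage value, extended to nonnegative vectors by homogeneity, with $V_0=0$. It has the same Lipschitz constant. The Bellman recursion for one-sided games (Horák et al., 2023), applied through the reduction of Kaplowitz et al., reads

$$V_{t+1}(b)=\min_\kappa\sum_o\max_a\Big[\sum_sb_o(s)R(s,a)+\gamma V_t\Big(\sum_sb_o(s)\,p(\cdot\mid s,a)\Big)\Big].$$

Here $\kappa(\cdot\mid s)\in\Delta(B(s))$ and $b_o(s)=b(s)\kappa(o\mid s)$.

Truncation at depth $N$ causes error at most $\gamma^NHR_{\max}$. Since $H$ is unary, a polynomial $N$ suffices. Restrict each $\kappa(\cdot\mid s)$ to a dyadic grid that is $\eta$-dense in $\ell_1$. This changes one backup by at most $\eta HR_{\max}\|b\|_1$. Because $\sum_o\|b_o\|_1=\|b\|_1$, the total grid error is at most $N\eta HR_{\max}$, so polynomially many bits suffice for $\eta$.

All numbers in the resulting recursion have a common denominator of polynomial bit length. Depth-first evaluation therefore uses polynomial space. ∎
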